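\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\d{{\rm d}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Close Can a Doob Fiducial Distribution Come to Fisher's?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Doob fiducial distribution of Bissiri, Holmes and Walker is the law of the limit of a recursively updated statistic. We determine how well it can approximate Fisher's fiducial distribution when the updates are arbitrary, but one sequence of them must serve all sample sizes. The models are regular one-parameter natural exponential families with densities of bounded variation, and the error is uniform over the data and a compact parameter interval. Error $\exp\{-(\frac12-o(1))\log^2n/\log\log n\}$ is always attainable, by imputing observations from a Gaussian quadrature rule. We construct a family with a positive smooth density for which the constant $\frac12$ cannot be improved. For a density supported and bounded below on finitely many compact intervals with gaps between them, the optimal error is $\exp\{-(c+o(1))\log^2n\}$, where $c$ is given by the Green function of the support. The lower bounds concern the worse of two consecutive sample sizes. For updates monotone in the statistic they also bound the coverage error.
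\end{abstract}

Keywords: Fiducial inference; Gaussian quadrature; Green function; Lower bounds; Martingale posterior.

\section{Introduction}
\cite{Fisher1930} obtained a distribution for a parameter by inverting the distribution function of a statistic. \cite{BHW}, drawing on \cite{Doob1949}, \cite{Hannig2009} and \cite{Fong2023}, propose to update the statistic with imputed observations and to report the law of its limit. They give conditions for the limit to exist, and show in the normal model that its law is near Fisher's without being equal to it.

The two constructions have different merits. For a continuous statistic, Fisher's has exact coverage at each sample size. The Doob fiducial distribution is coherent across sample sizes, since the answer for $n$ observations is an average of the possible answers for $n+1$. Its definition leaves the updates free, so one may hope that good updates would secure both merits. We find how far this hope can be realized in exponential families whose densities have bounded variation. The discrepancy can be made smaller than any power of $n$, but in general it cannot be removed. We obtain its worst case size, including the constant in the exponent.

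\subsection{The set up}
The observations are i.i.d. with Lebesgue density
$$f(x\mid\theta)=h(x)\,e^{\theta x-\kappa(\theta)},\qquad x\in\BR,\quad\theta\in\Theta.$$
Throughout we make the following assumption.
\begin{itemize}
\item[(A)] The natural parameter space $\Theta$ is a nonempty open interval, and each $f(\cdot\mid\theta)$ has bounded variation on $\BR$.
\end{itemize}
Write $\mu=\kappa'$ for the mean and $S_n$ for the sum of $n$ observations. If the sample mean is $t$, Fisher's fiducial distribution function is
$$\Pi_n(\theta\mid t)=\P_\theta(S_n>nt).$$
The following is Definition 1 of \cite{BHW}, started at the sample mean.

\begin{definition}
A scheme consists of independent random variables $(Z_m)_{m\geq1}$ and measurable functions $(H_m)_{m\geq1}$ such that, for all $n\geq 1$ and $t\in\BR$, the sequence
$$T_n=t,\qquad T_{m+1}=H_m(T_m,Z_m),\quad m\geq n,$$
has an almost sure limit $T_\infty$. Its Doob fiducial distribution function is $D_n(\theta\mid t)=\P(T_\infty\leq\mu(\theta))$.
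\end{definition}

Fix a compact interval $I\subset\Theta$ of positive length. The error of a scheme is
$$\Delta_n=\sup_{\theta\in I}\,\sup_{t\in\BR}\,|D_n(\theta\mid t)-\Pi_n(\theta\mid t)|.$$
Updates defined only on $\mu(\Theta)$ can be extended by $H_m(t,z)=t$ without changing $\Delta_n$.

This error has a frequentist meaning. Let
$$\Gamma_n=\sup_{\theta\in I}\,\sup_{0\leq u\leq1}\,\big|\P_\theta\{D_n(\theta\mid S_n/n)\leq u\}-u\big|$$
be the error in one-sided coverage. As $\Pi_n(\theta\mid S_n/n)$ is uniform under $\P_\theta$, we always have $\Gamma_n\leq\Delta_n$. Suppose each $H_m$ is nondecreasing in $t$, as are the normal and gamma updates of \cite{BHW}. Then $D_n$ is nonincreasing in $t$, and for $u=D_n(\theta\mid t)$,
$$\{D_n(\theta\mid S_n/n)<u\}\subset\{S_n>nt\}\subset\{D_n(\theta\mid S_n/n)\leq u\}.$$
Hence $\Gamma_n=\Delta_n$ for monotone schemes.

At one prescribed $n$ we can have $\Delta_n=0$, by drawing $T_{n+1}$ from Fisher's distribution for the mean and never moving again. Lower bounds must therefore involve more than one sample size. Ours are for $\Delta_n+\Delta_{n+1}$.

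\subsection{Demonstrative illustration}
In the normal model with unit variance, the updates of \cite{BHW} give $N(t,\sum_{m>n}m^{-2})$ in place of $N(t,1/n)$, so $\Delta_n$ has order $1/n$. This error is avoidable, because sampling from the flat prior predictive removes it.

Now let $h$ be the indicator of $[0,\frac13]\cup[\frac23,1]$, and suppose $S_n=s$. We shall see that $\Pi_n$ is an average of the functions $\Pi_{n+1}$, where the weight given to values of the next observation above $x$ is
\begin{equation}\label{phi}
\phi(x)=\P(X_{n+1}\geq x\mid S_{n+1}=s+x).
\end{equation}
For $x$ in the gap, this is the probability that $X_{n+1}$ lies in the upper interval. It \emph{increases} with $x$, because the sum does. So the average has negative weights, of total size about $1/n$, and a scheme can only imitate it. Corollary \ref{cor:gap} shows that the best imitation has error
$$n^{-(1+o(1))\log_2n}.$$

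Section 2 reviews earlier work. Section 3 states and proves the two main theorems. Section 4 computes the rates for densities with gaps or with a zero, and Section 5 discusses the scope of the results.

\section{Background}
A Bayesian posterior arises from the scheme which samples from the posterior predictive. For these schemes the comparison with Fisher is classical. Among continuous natural exponential families, Fisher's distribution is a posterior only in the normal and gamma cases, up to affine maps \citep{Lindley1958,VM2015}. In regular one-parameter models the Jeffreys prior has coverage error $O(1/n)$ \citep{WP1963}.

For prior free predictive sampling, the closest frequentist results known to us are of first order. \cite{FongYiu} prove a Bernstein--von Mises theorem for plug-in updates. \cite{FW2026} and \cite{WFF2026} study concentration and calibration for a given predictive rule, and the latter obtain conservative asymptotic coverage by bagging. \cite{Reason2026} measure the incoherence of a given updating procedure. Our question is about the best of all updating rules, and we know of no earlier lower bound for it.

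Several tools are borrowed. Prediction by conditioning on the sufficient statistic of the enlarged sample, as in (\ref{phi}), is due to \cite{Faulkenberry1973}; see also \cite{DW1993} on fiducial prediction. Turning (\ref{phi}) into a forward kernel is the duality of \cite{Siegmund1976}, used here where the monotonicity needed for a positive kernel fails. The function $\omega$ in Lemma \ref{lem:signed} is proportional to the zero bias density of \cite{GR1997}. The spectral construction of Gaussian quadrature is that of \cite{GW1969}.

\section{General Models}
Positive constants $c,C$ depend only on the family and on $I$, and may change between occurrences. The schemes we construct also depend on the family and on $I$.

\begin{theorem}\label{th:general}
\begin{enumerate}[i)]
\item For every family satisfying (A) there is a scheme with
$$\Delta_n\leq\exp\Big\{-\Big(\frac12-o(1)\Big)\frac{\log^2n}{\log\log n}\Big\}.$$
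\item There is a family satisfying (A), with $h$ positive and infinitely differentiable on $\BR$, and an infinite set of sample sizes along which every scheme has
$$\Delta_n+\Delta_{n+1}\geq\exp\Big\{-\Big(\frac12+o(1)\Big)\frac{\log^2n}{\log\log n}\Big\}.$$
This holds for every $I$, and the $o(1)$ term does not depend on the scheme.
\end{enumerate}
\end{theorem}

For bounded observations we can treat the families one at a time. For $h$ on $[0,1]$ put
$$\lambda_k=\min_{\deg P\leq k}\frac{\int_0^1P^2h\,\d x}{\int_0^1P^2\,\d x},\qquad k^*(y)=\sup\{k:\lambda_k\geq1/y\},$$
the minimum being over nonzero real polynomials. Thus $\lambda_k$ is the least eigenvalue of a Toeplitz form in the sense of \cite{GS1958}. It is positive and nonincreasing in $k$, so $k^*(y)\to\infty$ as $y\to\infty$.

\begin{theorem}\label{th:bounded}
Let $h$ have bounded variation, vanish outside $[0,1]$, and be bounded away from zero on $[0,\eps_0]\cup[1-\eps_0,1]$ for some $\eps_0\in(0,\frac12)$. There are constants $c_0,C_0>0$ such that the following hold.
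\begin{enumerate}[i)]
\item Some scheme satisfies, for all large $n$,
$$\Delta_n\leq n\Big(\frac{C}{nk}\Big)^k+e^{-cn},\qquad k=\min\{k^*(c_0n),\lfloor n/2\rfloor\}.$$
\item If $n$ is large and $k=k^*(C_0n)\leq n$, every scheme satisfies
$$\Delta_n+\Delta_{n+1}\geq n^{-6}\Big(\frac{c}{nk}\Big)^k.$$
\end{enumerate}
\end{theorem}

Both theorems rest on the signed weights in (\ref{phi}). If a probability distribution shares their moments of order less than $2k$, sampling from it gives an error of about $(nk)^{-k}$. If they give a sufficiently negative integral to the square of a polynomial of degree $k$, no scheme does much better.

\subsection{Auxiliary results}
Choose compact intervals $I_1,I_2\subset\Theta$, with $I$ interior to $I_1$ and $I_1$ interior to $I_2$. For $\theta\in I_2$, the tail probabilities are uniformly exponentially small, and the variance $\sigma^2=\kappa''(\theta)$ is bounded above and below. The total variation of $f(\cdot\mid\theta)$, and hence its supremum, is also uniformly bounded. Indeed, if $I_2=[\theta_1,\theta_2]$, then $h(x)e^{\theta x}$ is the product of $h(x)(e^{\theta_1x}+e^{\theta_2x})$ and a log-concave function bounded by one.

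Let $g_{m,\theta}$ be the density of $S_m$ and $\varphi$ the standard normal density. The first lemma is a routine local limit theorem.

\begin{lemma}\label{lem:local}
Uniformly in $\theta\in I_2$ and $y\in\BR$,
\begin{align}
|g_{m,\theta}^{(d-1)}(y)|&\leq(Cd/m)^{d/2},\qquad 1\leq d<m,\label{deriv}\\
(\sigma\sqrt m)^{j+1}g_{m,\theta}^{(j)}(m\mu(\theta)+y)&=\varphi^{(j)}\Big(\frac{y}{\sigma\sqrt m}\Big)+O(m^{-1/2}),\qquad j=0,1,2.\label{llt}
\end{align}
\end{lemma}

\begin{proof}
Let $\psi$ be the characteristic function of $f(\cdot\mid\theta)$. Bounded variation gives a constant $A$ with $|\psi(u)|\leq A/(2|u|)$. For $|u|\leq A$ we have $|\psi(u)|\leq e^{-cu^2}$, by Taylor expansion near zero and compactness elsewhere. So
$$\int|u|^{d-1}|\psi(u)|^m\,\d u\leq\Gamma(d/2)(cm)^{-d/2}+2A^d2^{-m}.$$
Since $2^{-m}\leq(d/m)^{d/2}$, Fourier inversion gives (\ref{deriv}). For $|v|\leq c\sqrt m$, the characteristic function of the standardized sum differs from $e^{-v^2/2}$ by at most $Cm^{-1/2}|v|^3e^{-v^2/3}$ \citep[Chapter V, Lemma 1]{Petrov1975}. By the bounds on $\psi$, the remaining $v$ contribute an exponentially small amount to the inversion integrals. This gives (\ref{llt}).
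\end{proof}

In particular, for large $m$ the function $g(y)=g_{m,\theta}(m\mu(\theta)+y)$ satisfies
\begin{equation}\label{concave}
g(y)\asymp m^{-1/2},\qquad-(\log g)''(y)\asymp m^{-1},\qquad|y|\leq m^{1/3}.
\end{equation}
Also $g'(0)$ and $\sup|g''|$ are $O(m^{-3/2})$, so
\begin{equation}\label{flat}
|g(y)-g(0)|\leq Cm^{-3/2}(1+y^2),\qquad y\in\BR.
\end{equation}

A \emph{window} at stage $m$ is an interval $W=[a,b]$ with $[0,1]\subset W\subset[-\log^3m,\log^3m]$. Given a window and a state $t=\mu(\theta_0)$ with $\theta_0\in I_2$, write $f=f(\cdot\mid\theta_0)$ and
$$\eta=\sup_{\theta\in I_2}\P_\theta(X\notin W)^{1/2},\qquad\pi_\theta(x)=\Pi_{m+1}\Big(\theta\Bigm|\frac{mt+x}{m+1}\Big),$$
$$\omega(x)=\int_x^\infty(u-t)f(u)\,\d u=\iint_{v<x<u}(u-v)f(u)f(v)\,\d u\,\d v.$$
Note that $0\leq\omega(x)\leq Ce^{-c|x|}$.

\begin{lemma}\label{lem:signed}
For large $m$ there is a signed measure $L$ on $W$, depending measurably on $t$, with total mass one and total variation at most two, such that
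\begin{equation}\label{exact}
\Big|\int\pi_\theta\,\d L-\Pi_m(\theta\mid t)\Big|\leq\eta,\qquad\theta\in I_2.
\end{equation}
It has the form $L=(rf-\nu)\,\d x+L_0$, where $L_0$ is a nonnegative measure of mass at most $C\eta$ and, on $W$,
\begin{equation}\label{shape}
|r(x)-1|\leq\frac{C(1+x^2)}m,\qquad|\nu|\leq\frac{C\omega}m,\qquad\nu\geq\frac{c\,\omega-C\eta}m.
\end{equation}
\end{lemma}

\begin{proof}
Put $s=mt$, $g(y)=g_{m,\theta_0}(s+y)$ and
$$G(x)=g_{m+1,\theta_0}(s+x)=\int f(u)g(x-u)\,\d u,$$
$$\phi(x)=\frac1{G(x)}\int_x^\infty f(u)g(x-u)\,\d u,$$
with $\phi=0$ where $G=0$. This is the conditional probability that $S_m\leq s$ given $S_{m+1}=s+x$, which is the same for all $\theta$. Hence
$$1-\Pi_m(\theta\mid t)=\int\phi(x)\,g_{m+1,\theta}(s+x)\,\d x.$$
For any finite signed measure $K$ of mass one, Fubini's theorem gives
\begin{equation}\label{fubini}
1-\int\pi_\theta\,\d K=\int K[x,\infty)\,g_{m+1,\theta}(s+x)\,\d x.
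\end{equation}
By (\ref{flat}), $G\asymp m^{-1/2}$ on $W$ and $r=g(0)/G$ satisfies (\ref{shape}). So $\phi$ is absolutely continuous on $W$. Let $L$ have density $-\phi'$ on $W$, together with atoms $1-\phi(a)$ at $a$ and $\phi(b)$ at $b$. The atoms form $L_0$, and their mass is at most $C\eta^2$ because $\sup g\leq Cm^{-1/2}$. The function $L[x,\infty)$ equals one to the left of $W$, $\phi$ inside it, and zero to its right. Thus the left side of (\ref{exact}) is at most
$$\P_\theta(S_m\leq s,\ S_{m+1}>s+b)+\P_\theta(S_m>s,\ S_{m+1}<s+a)\leq\eta^2\leq\eta.$$

The quotient rule gives $-\phi'=rf-\nu$, where
$$\nu(x)=\frac1{G(x)^2}\iint_{v<x<u}B(x-u,x-v)f(u)f(v)\,\d u\,\d v$$
and $B(y,z)=g'(y)g(z)-g(y)g'(z)$. By (\ref{deriv}), for all $y,z$,
$$|B(y,z)|\leq|z-y|\,(\sup|g''|\sup g+\sup|g'|^2)\leq Cm^{-2}|z-y|.$$
This proves the bound on $|\nu|$. If $y<z$ lie in $[-m^{1/3},m^{1/3}]$, then (\ref{concave}) gives
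$$B(y,z)=g(y)g(z)\{(\log g)'(y)-(\log g)'(z)\}\geq cm^{-2}(z-y).$$
This applies when $u,v\in W$. By the Cauchy--Schwarz inequality, the other pairs contribute at most $C\eta$ to the double integral for $\omega$. The lower bound on $\nu$ follows. Finally, the negative part of $L$ has mass $O(1/m)$, so its total variation is at most two.
\end{proof}

The next lemma constructs the schemes.

\begin{lemma}\label{lem:upper}
For large $m$, let $W_m=[a_m,b_m]$ be windows with $\eta_m\leq m^{-2}$, and let $1\leq k_m\leq m/2$ be integers. Suppose that, for all $t\in\mu(I_2)$ and all nonzero polynomials $P$ of degree less than $k_m$,
\begin{equation}\label{positive}
\int(x-a_m)P^2\,\d L>0,\qquad\int(b_m-x)P^2\,\d L>0.
\end{equation}
Then some scheme satisfies, for all large $n$,
\begin{equation}\label{sum}
\Delta_n\leq\sum_{m\geq n}\Big\{\Big(\frac{C|W_m|^2}{mk_m}\Big)^{k_m}+\eta_m+e^{-cm}\Big\}.
\end{equation}
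\end{lemma}

\begin{proof}
Write $k=k_m$. Adding the inequalities (\ref{positive}) shows that $\langle P,Q\rangle=\int PQ\,\d L$ is an inner product on the polynomials of degree less than $k$. Define a symmetric operator $J$ by $\langle JP,Q\rangle=\int xPQ\,\d L$. Its spectrum lies in $W_m$ by (\ref{positive}), and $J^i1=x^i$ for $i<k$. Its spectral measure $K$ at the unit vector $1$ is therefore a probability measure on $W_m$ with
$$\int x^j\,\d K=\langle J^j1,1\rangle=\int x^j\,\d L,\qquad0\leq j<2k.$$
This is the Gaussian quadrature rule of $L$. It depends continuously on these moments, and so measurably on $t$.

If $m$ is large and $T_m=t\in\mu(I_2)$, draw $X_{m+1}$ from $K$, by applying its quantile function to a uniform $Z_m$, and put $T_{m+1}=(mt+X_{m+1})/(m+1)$. In all other cases put $T_{m+1}=T_m$. Lemma \ref{lem:signed} gives $\int(x-t)\,\d K=O(1/m)$. So the increments have conditional means $O(m^{-2})$ and conditional second moments $O(m^{-2}\log^6m)$. Thus $T_m$ is the sum of an $L_2$ bounded martingale and an absolutely convergent series, and it converges almost surely.

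Let $\theta\in I_1$ and $t\in\mu(I_2)$. By (\ref{deriv}) with $d=2k$, the function $\pi_\theta$ differs on $W_m$ from its Taylor polynomial of degree $2k-1$ at zero by at most
$$\frac{|W_m|^{2k}}{(2k)!}\Big(\frac{Ck}m\Big)^k\leq\Big(\frac{C|W_m|^2}{mk}\Big)^k.$$
The polynomial has the same integral under $K$ and $L$. With (\ref{exact}), this shows that
$$\big|\E\{\Pi_{m+1}(\theta\mid T_{m+1})\mid T_m=t\}-\Pi_m(\theta\mid t)\big|$$
is at most the $m$th term of (\ref{sum}). The same is true for $t\notin\mu(I_2)$, since Chernoff's bound then puts $\Pi_m(\theta\mid t)$ and $\Pi_{m+1}(\theta\mid t)$ within $e^{-cm}$ of the same endpoint of $[0,1]$.

Starting from $T_n=t$, we conclude that $|\E\,\Pi_N(\theta\mid T_N)-\Pi_n(\theta\mid t)|$ is bounded by the sum in (\ref{sum}) for all $N>n$. By the law of large numbers, $\Pi_N(\theta\mid T_N)\to1(T_\infty\leq\mu(\theta))$ unless $T_\infty=\mu(\theta)$. This bounds $|D_n(\theta\mid t)-\Pi_n(\theta\mid t)|$ for all but countably many $\theta\in I_1$. Right continuity extends the bound to all of $I$.
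\end{proof}

The converse has to deal with arbitrary updates, which may jump far outside the window. It uses a function that is close to $P^2$ on the window, increases away from it, and is a linear combination of a constant and finitely many $\pi_\theta$.

\begin{lemma}\label{lem:lower}
Let $\theta_0$ be the midpoint of $I$, let $m=n$ be large, and let $W$ be a window of length $\ell$ with $\eta\leq n^{-4}$. Suppose that a polynomial $P$ of degree $k$, $1\leq k\leq2n$, has all its zeros in $W$ and satisfies
$$\int P^2\,\d L\leq-\xi\int_WP^2\,\d x,\qquad n^{-5/4}\leq\xi\leq n^{-1}.$$
Then every scheme has
$$\Delta_n+\Delta_{n+1}+\eta\geq n^{-2}\Big(\frac{c\,\xi}{k\ell^2}\Big)^k.$$
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_n+\Delta_{n+1}+\eta$. Let $K$ be the law of $(n+1)H_n(t,Z_n)-nt$, and put $\rho(x)=(K-L)[x,\infty)$. Conditioning on the first step,
\begin{equation}\label{tower}
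D_n(\theta\mid t)=\int D_{n+1}\Big(\theta\Bigm|\frac{nt+x}{n+1}\Big)\,K(\d x).
\end{equation}
By (\ref{exact}) and (\ref{fubini}), it follows that $|\int\rho(x)g_{n+1,\theta}(nt+x)\,\d x|\leq\Delta$ for $\theta\in I$. Now
$$G(x)e^{zx}=g_{n+1,\theta_0+z}(nt+x)\exp[(n+1)\{\kappa(\theta_0+z)-\kappa(\theta_0)\}-nzt],$$
and $t=\kappa'(\theta_0)$. Therefore
\begin{equation}\label{laplace}
\Big|\int\rho(x)G(x)e^{zx}\,\d x\Big|\leq C\Delta\,e^{Cnz^2},\qquad|z|\leq|I|/2.
\end{equation}

Take $P$ monic and put $N=\int_WP^2\,\d x$. Expansion in Legendre polynomials gives the standard bounds
\begin{equation}\label{legendre}
\sup_WP^2\leq\frac{(k+1)^2}{\ell}N,\qquad N\geq\int_0^1P^2\,\d x\geq\frac1{2k+1}\binom{2k}k^{-2}\geq48^{-k}.
\end{equation}
By Rolle's theorem, $(P^2)'=2k\prod_{i=1}^{2k-1}(x-x_i)$ with all $x_i\in W$.

By Lemma \ref{lem:local}, on $W$ we have $(\log G)^{(j)}=O(n^{-j/2})$ for $j=1,2,3$, and $(\log G)''<0$. For a small constant $\eps>0$, define
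$$\beta_1=-(\log G)'(0),\qquad\beta_2=\{-(\log G)''(0)\}^{1/2},\qquad\delta=\Big(\frac{\eps\xi}{k\ell^2}\Big)^{1/2},$$
$$w(x)=A\,G(x)\,e^{\beta_1x}\cosh(\beta_2x)\prod_{i=1}^{2k-1}\frac{\sinh\{\delta(x-x_i)\}}{\delta(x-x_i)}.$$
Here $A$ is chosen to make $w(0)=1$, so $0<A\leq C\sqrt n$. The logarithm of $G(x)e^{\beta_1x}\cosh(\beta_2x)$ has first and second derivatives zero at the origin, and third derivative $O(n^{-3/2})$ on $W$. Using $|\coth y-1/y|\leq|y|/3$ for the other factors, we get on $W$, for large $n$,
$$|(\log w)'|\leq C\ell^2n^{-3/2}+\tfrac23k\delta^2\ell\leq\eps\xi/\ell.$$
Hence $|w-1|\leq2\eps\xi$ and $|w'|\leq2\eps\xi$ on $W$.

The test function is
$$\Psi(x)=P(0)^2+\int_0^x(P^2)'w\,\d u=w(x)P(x)^2-\int_0^xw'P^2\,\d u.$$
The second expression shows that $\Psi\geq-2\eps\xi N$ on $W$. Since $w\geq0$ everywhere, the first shows that $\Psi$ is nonincreasing to the left of $W$ and nondecreasing to its right. So $\Psi\geq-2\eps\xi N$ on $\BR$, and $\int\Psi\,\d K\geq-2\eps\xi N$. On the other hand, Lemma \ref{lem:signed} and (\ref{legendre}) give $\int P^2\,\d|L|\leq CN$, whence
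$$\int\Psi\,\d L\leq\int P^2\,\d L+C\eps\xi N\leq-(1-C\eps)\xi N.$$
For $\eps$ small enough, we obtain $\int\Psi\,\d(K-L)\geq\xi N/2$.

To bound this integral from above, expand the hyperbolic functions in
$$\Psi'(x)=2kA\,G(x)\,e^{\beta_1x}\cosh(\beta_2x)\prod_{i=1}^{2k-1}\frac{\sinh\{\delta(x-x_i)\}}\delta=G(x)\sum_jq_je^{z_jx}.$$
As $\delta|x_i|\leq1$, this finite sum has
$$\sum_j|q_j|\leq C^k\sqrt n\,\delta^{-2k},\qquad|z_j|\leq2k\delta+|\beta_1|+\beta_2\leq2\sqrt{\eps k/n}+Cn^{-1/2}.$$
Thus $nz_j^2\leq Ck$, and $|z_j|\leq|I|/2$ if $\eps$ is small and $n$ is large. In particular $\Psi'$ is integrable. Since $K-L$ has mass zero, (\ref{laplace}) yields
$$\xi N/2\leq\int\Psi\,\d(K-L)=\int\Psi'\rho\,\d x\leq C^k\sqrt n\,\delta^{-2k}\Delta.$$
The lemma follows from $N\geq48^{-k}$ and $\xi\geq n^{-5/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:general}}
For part i), choose a bounded set $F$ of positive measure on which $f(x\mid\theta)\geq c$ for all $\theta\in I_2$. Let $P\neq0$ have degree less than $k$, and put $N=\int_FP^2\,\d x$. The set of $x\in F$ with $P(x)^2\leq2N/|F|$ has measure at least $|F|/2$. So it contains points $x_1,\dots,x_k$ with $|x_i-x_j|\geq c|i-j|/k$. Lagrange interpolation at these points gives
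$$|P(x)|\leq C\sqrt N\,\{Ck(1+|x|)\}^{k-1}\sum_{i=1}^k\frac1{(i-1)!(k-i)!}\leq C^k(1+|x|)^k\sqrt N.$$
As $\omega(x)\leq Ce^{-c|x|}$, we obtain $\int P^2\omega\,\d x\leq(Ck)^{2k}N$.

Take $W_m=[-R,R]$ with $R=\log^3m$, so that $\eta_m\leq Ce^{-cR}$. Take
$$k=k_m=\Big\lfloor\frac{\log m}{2\log\log m}\Big\rfloor,$$
so that $(Ck)^{2k}\leq m\,(C/\log\log m)^{2k}=o(m)$. For large $m$, Lemma \ref{lem:signed} gives
$$\int(R\pm x)P^2\,\d L\geq RN\{c-(Ck)^{2k}/m\}>0.$$
Hence Lemma \ref{lem:upper} applies. The $m$th term of (\ref{sum}) is at most
$$m^{-2}\exp\Big\{-\Big(\frac12-o(1)\Big)\frac{\log^2m}{\log\log m}\Big\},$$
and summing over $m\geq n$ proves i).

For part ii), let $\tau_1=1$, $\tau_{j+1}=e^{\tau_j}$ and $\eps_j=e^{-\sqrt{\tau_j}}$, and put
$$h(x)=\sum_{j\geq1}\eps_j^{-1}\exp\Big\{-\cosh\Big(\frac{x-\tau_j}{\eps_j}\Big)\Big\}.$$
The series and its derivatives converge locally uniformly, so $h$ is positive and smooth. An observation can be written as $X=\tau_V+\eps_VY$, where $(V,Y)$ has joint density at $(j,y)$ proportional to $\exp(\theta\tau_j+\theta\eps_jy-\cosh y)$. So $\Theta=(-\infty,0)$. The $j$th term of $h(x)e^{\theta x}$ is log-concave, with maximum $O(\eps_j^{-1}e^{\theta\tau_j})$. These maxima are summable, so (A) holds. Uniformly on $I_2$,
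\begin{equation}\label{tails}
\P_\theta(V>j)\leq C\exp(-ce^{\tau_j}),\qquad\P_\theta(|Y|>y)\leq C\exp(-ce^y).
\end{equation}

For large $j$ write $\tau=\tau_j$, and take
$$n=\big\lceil\exp(\tau\sqrt{\log\tau})\big\rceil,\qquad W=[-2\tau,2\tau].$$
Then $\tau=o(\log n)$ and $\log\tau\sim\log\log n$. By (\ref{tails}), $\eta\leq C\exp(-ce^\tau)\leq\exp(-\log^3n)$. Fix $\zeta\in(0,\frac14)$ and let
$$P(x)=\Big(\frac x\tau\Big)^{k_1}\Big(\frac x\tau-1\Big)^{k_2},\qquad k_1=\Big\lceil\frac{(1+\zeta)\log n}{2\log\tau}\Big\rceil,\qquad k_2=\Big\lceil\frac{\log n}{\sqrt\tau}\Big\rceil.$$
Its degree is $k\sim(1+\zeta)\log n/(2\log\log n)$, and $P^2\leq9^k=n^{o(1)}$ on $W$.

Let $\theta_0$ be the midpoint of $I$. On $[\tau/3,2\tau/3]$ we have $P^2\geq9^{-k}$ and
$$\omega\geq\P_{\theta_0}(X>\tau)\geq ce^{\theta_0\tau}=n^{-o(1)}.$$
So $\int_WP^2\omega\,\d x\geq n^{-o(1)}$.

Next we bound $\int_WP^2f\,\d x$. By (\ref{tails}), outside an event of probability at most $Ce^{-c\tau^2}\leq n^{-2}$, we have $V\leq j$ and $|Y|\leq2\log\tau$. If then $V<j$, we have $|X|\leq3\log\tau$ and
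$$P(X)^2\leq\Big(\frac{3\log\tau}\tau\Big)^{2k_1}4^{k_2}=n^{-1-\zeta+o(1)}.$$
If instead $V=j$, we have $|X/\tau-1|\leq\eps_j$ and $P(X)^2\leq4^{k_1}\eps_j^{2k_2}\leq n^{-2+o(1)}$. Therefore $\int_WP^2f\,\d x\leq n^{-1-\zeta+o(1)}$.

Lemma \ref{lem:signed} now gives $\int P^2\,\d L\leq-n^{-1-o(1)}$, while $\int_WP^2\,\d x\leq n^{o(1)}$. So Lemma \ref{lem:lower} applies with $\xi=n^{-1-\zeta}$ and $\ell=4\tau$, and it gives
$$\Delta_n+\Delta_{n+1}+\eta\geq\exp\Big\{-\Big(\frac{(1+\zeta)^2}2+o(1)\Big)\frac{\log^2n}{\log\log n}\Big\}.$$
The term $\eta$ is negligible, and the sample sizes do not depend on $\zeta$. Letting $\zeta$ decrease to zero proves ii). \qed

\subsection{Proof of Theorem \ref{th:bounded}}
Take $W=[0,1]$, so that $\eta=0$, and write $M=[\eps_0,1-\eps_0]$. Unmarked integrals are over $[0,1]$. We have $f\asymp h$, and the double integral for $\omega$ shows that $\omega\geq c$ on $M$. Since $h$ is bounded below on $W\setminus M$, Lemma \ref{lem:signed} shows that for large $m$
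\begin{equation}\label{sandwich}
c_1h-\frac{C_1}m1_M\ \leq\ \frac{\d L}{\d x}\ \leq\ C_1h-\frac{c_1}m1_M,
\end{equation}
with fixed positive constants $c_1,C_1$.

For part i), let $k_m=\min\{k^*(c_0m),\lfloor m/2\rfloor\}$. If $P\neq0$ has degree less than $k_m$, then
$$\int_MxP^2\,\d x\leq\frac1{\eps_0}\int(xP)^2\,\d x\leq\frac{c_0m}{\eps_0}\int xP^2h\,\d x.$$
The same holds with $1-x$ in place of $x$. By (\ref{sandwich}), condition (\ref{positive}) holds once $c_0<c_1\eps_0/C_1$. The sequence $k_m$ is nondecreasing and tends to infinity. So for large $n$ and all $m\geq n$,
$$\Big(\frac C{mk_m}\Big)^{k_m}\leq\Big(\frac nm\Big)^2\Big(\frac C{nk_n}\Big)^{k_n}.$$
Lemma \ref{lem:upper} now gives i).

For part ii), the definition of $k=k^*(C_0n)$ provides a polynomial $P_0$ of degree at most $k+1$ such that $Q=P_0^2$ satisfies
\begin{equation}\label{small}
\int Qh\,\d x<\frac1{C_0n}\int Q\,\d x.
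\end{equation}
We need to move its zeros into $[0,1]$. Up to a positive constant, $P_0^2$ is a product of factors $(x-u)^2+v^2$ with $u,v$ real. If $u\notin[0,1]$, then $(x-u)^2$ is a positive combination of $x^2$, $x(1-x)$ and $(1-x)^2$. Multiplying out, $P_0^2$ is a sum of polynomials
$$Q=\{x(1-x)\}^iR^2,\qquad i\in\{0,1\},\qquad\deg Q\leq2k+2,$$
where all zeros of $R$ lie in $[0,1]$. One of these $Q$ satisfies (\ref{small}). For it, put $P=\{x(1-x)\}^iR$. Then $\deg P\leq k+2$, $P^2\leq Q$ on $[0,1]$, and $P^2\geq\eps_0^2Q$ on $M$.

As $h$ is bounded below on $W\setminus M$, (\ref{small}) implies $\int_MQ\,\d x\geq\frac12\int Q\,\d x$ for large $n$. If $C_0$ is large enough, (\ref{sandwich}) gives
$$\int P^2\,\d L\leq\frac1n\Big(\frac{C_1}{C_0}-\frac{c_1\eps_0^2}2\Big)\int Q\,\d x\leq-\frac cn\int P^2\,\d x.$$
In particular $P$ is not constant, since $L$ has mass one. Lemma \ref{lem:lower} with $\xi=c/n$, together with $1\leq k\leq n$, yields
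$$\Delta_n+\Delta_{n+1}\geq n^{-2}\Big\{\frac c{n(k+2)}\Big\}^{k+2}\geq n^{-6}\Big(\frac{c'}{nk}\Big)^k.\eqno\qed$$

\section{Illustrations}
Theorem \ref{th:bounded} reduces the statistical question to the decay of $\lambda_k$. We work out two cases, using classical polynomial estimates.

\subsection{A model with gaps}
Let $E$ be a union of finitely many disjoint compact intervals of positive length. Assume there are at least two, and that the convex hull of $E$ is $[0,1]$. Let $\mathcal G_E$ be the Green function of $\mathbb C\setminus E$ with pole at infinity, extended by zero on $E$, and let $\gamma_E=\max_{[0,1]}\mathcal G_E>0$.

\begin{corollary}\label{cor:gap}
Suppose $h$ has bounded variation, is bounded away from zero on $E$, and vanishes elsewhere. Then some scheme has
$$\Delta_n\leq\exp\Big\{-(1-o(1))\frac{\log^2n}{2\gamma_E}\Big\},$$
and every scheme has, for all large $n$,
$$\Delta_n+\Delta_{n+1}\geq\exp\Big\{-(1+o(1))\frac{\log^2n}{2\gamma_E}\Big\}.$$
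\end{corollary}

\begin{proof}
For real $x\notin E$, let $B_k(x)$ be the maximum of $|P(x)|$ over real polynomials of degree at most $k$ with $|P|\leq1$ on $E$. Bernstein's lemma and its converse for Fekete polynomials state that
$$B_k(x)\leq e^{k\mathcal G_E(x)},\qquad B_k(x)^{1/k}\to e^{\mathcal G_E(x)};$$
see \citet[Section 5.5]{Ransford1995}. By the first inequality in (\ref{legendre}), which holds on any interval, the integral and the supremum of $P^2$ agree up to a factor $O(k^2)$, both on $E$ and on $[0,1]$. Hence $\lambda_k^{1/k}\to e^{-2\gamma_E}$, and $k^*(y)\sim(\log y)/(2\gamma_E)$. Both claims follow from Theorem \ref{th:bounded}.
\end{proof}

If $E$ is obtained by removing a central gap of length $p$, the map $x\mapsto(2x-1)^2$ sends $E$ onto $[p^2,1]$. So $\mathcal G_E(x)=\frac12\mathcal G_{[p^2,1]}((2x-1)^2)$, and
$$2\gamma_E=\mathcal G_{[p^2,1]}(0)=\log\frac{1+p}{1-p}.$$
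For $p=1/3$ this is $\log2$, which gives the rate announced in the Introduction.

\subsection{A model with a zero}
A single zero of the density can already prevent an exponentially small error.

\begin{corollary}
Suppose $h$ has bounded variation, vanishes outside $[0,1]$, and satisfies $h(x)\asymp|x-x_0|^\alpha$ on $[0,1]$, where $0<x_0<1$ and $\alpha>1$. Then some scheme has $\Delta_n\leq\exp(-cn^{1/\alpha}\log n)$ for all large $n$, and every scheme has $\Delta_n+\Delta_{n+1}\geq\exp(-Cn^{1/\alpha}\log n)$ for all large $n$.
\end{corollary}

\begin{proof}
By Theorem \ref{th:bounded} it is enough to show that $\lambda_k\asymp k^{-\alpha}$. The orthonormal Legendre polynomials are uniformly bounded near $x_0$. So $P(x)^2\leq Ck\int_0^1P^2\,\d u$ there, whenever $\deg P\leq k$. Hence an interval $|x-x_0|\leq c/k$ carries at most half of the integral of $P^2$, and $\lambda_k\geq ck^{-\alpha}$.

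For the reverse bound, fix an integer $q>(\alpha+1)/2$ and put $y=x-x_0$. For odd $j$,
$$P(x)=\Big\{\frac{\sin(j\arcsin y)}{jy}\Big\}^q$$
is a polynomial of degree $q(j-1)$. It satisfies $|P|\leq\min(1,|jy|^{-q})$ on $[0,1]$, and $P\geq(2/\pi)^q$ for $|y|\leq1/j$. Thus $\int_0^1P^2h\,\d x\leq Cj^{-1-\alpha}$ and $\int_0^1P^2\,\d x\geq c/j$. Taking the largest odd $j\leq k/q$ gives $\lambda_k\leq Ck^{-\alpha}$.
\end{proof}

\section{Discussion}
The only property of a scheme used in the lower bounds is the averaging identity (\ref{tower}). They therefore apply to Bayesian posteriors, and to martingale posteriors whose predictive depends on the whole history. In the latter case the supremum defining $\Delta_n$ is taken over all histories, imputed ones included. Thus the obstruction comes from coherence between consecutive sample sizes, whatever form the updates take.

The upper bounds show what the definition of \cite{BHW} permits, and are not meant as a practical algorithm. The quadrature rules require the sampling distribution of the sum, and their nodes need not lie in the support of the model.

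Two questions are left open. We have not shown that the quadrature updates can be made monotone. So the rates are sharp for the distance to Fisher's distribution, whereas for coverage we have an upper bound over all schemes and a matching lower bound over monotone ones. It would also be useful to have corresponding bounds with covariates or nuisance parameters, where the signed predictive (\ref{phi}) has no immediate counterpart.

\end{document}
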